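# SwapGD: The exact cost of re-crafting one backdoor trigger during gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BadGD framework of Wang and Cheng crafts a poisoned record, called a trigger, for a given model checkpoint. We determine what such a record can do to least-squares training when it is re-crafted as the checkpoint moves. Each trigger must have leverage at most $h$, so it changes the empirical risk everywhere by at most a constant factor. A fixed trigger of this kind costs gradient descent only a constant factor. With $m$ successive triggers in dimension $d$, the worst-case inflation of the clean risk is exactly $\Gamma^{\min(d,m)}$, where $\Gamma=(2+h)^2/(4+4h)$ is the Kantorovich constant. In unrestricted dimension, the worst-case inflation after $T$ steps is $\Theta(T^\rho)$, where
$$\rho=\left(\frac{\sqrt{1+h}-1}{\sqrt{1+h}+1}\right)^2 .$$
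On noiseless data all these triggers are correctly labelled, yet they slow the worst-case rate from $1/T$ to $\Theta(T^{\rho-1})$. The exponent is attained on every design with a sufficiently long power-law spectrum. Averaging the iterates removes the effect.

## 1 Introduction

A trigger is crafted for one checkpoint, but training visits many. Wang and Cheng [1] add a single record $v$ to a clean dataset and choose it to maximize the distortion of the risk, the gradient, or the noisy update at a weight $w$. Each of their three triggers is therefore a function $v^*(w)$, and their analysis concerns one update. An attacker who keeps control of that record can craft it again at the next checkpoint.

Without a restriction on the record, least squares is easy to destroy. The natural restriction is on leverage: at every weight, the loss of the trigger may be at most $h$ times the total clean loss. This bounds the relative size of the risk distortion studied in [1]. Every poisoned objective is then a convex quadratic within a constant factor of the clean one, and minimizing any one of them gives a good model. This suggests the following question.

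> *If every trigger is nearly harmless when held fixed, how much harm can one trigger do by changing during training?*

We answer it in an attack model that we call SwapGD. Let $L^*$ be the optimal clean risk. The table shows the worst-case clean risk when training starts at the clean optimum.

| Attack and output | Worst-case clean risk | Reference |
|---|---|---|
| One fixed trigger | $\Gamma L^*$ | classical; Theorem 1 |
| Max RiskWarp trigger, re-crafted at each step | $L^*$ | Lemma 3 |
| $m$ successive triggers, dimension $d$ | $\Gamma^{\min(d,m)}L^*$ | Theorem 1 |
| $T$ steps, unrestricted dimension | $\Theta(T^\rho L^*)$ | Theorems 2 and 3 |
| Any attack, averaged iterate | at most $\Gamma L^*$ | Lemma 3 |

The upper bounds hold for any sequence of quadratic objectives within a factor $1+h$ of the clean one, including arbitrary bounded reweightings of the data. The matching lower bounds use one trigger at a time.

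Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes exactly what one trigger can do in one step. Section 5 gives the sharp bounds. Longer proofs are in the appendices.

## 2 Related Works

**Dynamic poisoning.** Steinhardt, Koh and Liang [2] certify learning against fixed poison that passes an outlier filter. Wang and Chaudhuri [3] and Zhang, Zhu and Lessard [4] design attacks that vary over time. The closest certification result is that of Bose, Lessard, Fazel and Dvijotham [5], who bound the long-run *average* loss under adaptive poisoning. In our setting the average loss stays within a constant factor of optimal, while the loss of the final model does not.

**Last iterates.** On nonsmooth convex problems the last iterate can be worse than the average by a logarithmic factor [6]. For smooth stochastic gradient descent with a constant step, the bounds of [7, 8] lose a power of $T$. Schliserman and Koren [9] recently removed that power, obtaining the rate $O(1/T)$ for quadratics under interpolation. These smooth results require independent sampling. We show that a power of $T$ is really lost when the objectives are chosen adversarially, and we find it exactly. Evron et al. [10] show that adversarial task orders cause catastrophic forgetting in linear regression. There each step ignores most of the data, whereas here every clean record is present at every step.

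**Time-varying quadratic forms.** The one-trigger constant $\Gamma$ comes from Kantorovich's inequality [11]. The continuous-time version of our dynamics is an evolution equation with a non-autonomous symmetric form. Fackler [12] constructed such equations without maximal regularity by prescribing a trajectory and then finding a form that produces it. Our horizon lower bound follows the same order of construction. Auscher and Axelsson [13] proved related power-weighted estimates for autonomous equations. We know of no sharp exponent or exact dimension constant for our problem in this literature. We also borrow two standard devices: describing an uncertain operator by a quadratic constraint [14], and using a Moreau envelope as a potential [15].

## 3 Problem Setup

Section 3.1 gives the notation, Section 3.2 the attacker's goal, and Section 3.3 the allowed triggers.

### 3.1 Notations

The clean dataset is $D_0=\{(x_i,y_i)\}_{i=1}^n$, with design matrix $X\in\mathbb R^{n\times d}$ and response vector $y$. The loss is $\ell(w;(x,y))=(y-\langle w,x\rangle)^2$, and $L(w;D)$ is its average over a multiset $D$. Write
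$$L_0(w)=L(w;D_0)=\tfrac1n\|Xw-y\|^2,\qquad L^*=\min_w L_0(w).$$
Fix $h>0$ and set
$$K=1+h,\qquad k=\frac{K-1}{K+1},\qquad \omega=\sqrt{1-k^2}=\frac{2\sqrt K}{K+1}.$$
The two constants of the abstract are
$$\Gamma=\frac1{\omega^2}=\frac{(K+1)^2}{4K},\qquad \rho=\frac{1-\omega}{1+\omega}.$$
For $h=1,3,8$ we have $\Gamma=9/8,\ 25/16,\ 25/9$ and $\rho=17-12\sqrt2,\ 1/9,\ 1/4$.

### 3.2 Attack Objectives

The attacker knows $D_0$, the initial weight $w_0$, the learning rate $\gamma$ and the number of steps $T\ge1$. The goal is to maximize the clean risk $L_0(w_T)$ of the final model.

### 3.3 Triggers with Bounded Risk Distortion

**Definition 1 (Admissible trigger).** A record $v=(x_v,y_v)$ is *$h$-admissible* if
$$\ell(w;v)\le h\sum_{i=1}^n\ell(w;(x_i,y_i))\qquad\text{for all }w\in\mathbb R^d.$$

The smallest such $h$ is the leverage of $v$ with respect to the matrix $[X,y]$, also called its sensitivity [16]. In terms of the risk distortion of [1], the condition says
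$$L(w;D_0\cup\{v\})-L_0(w)\le\frac{nh-1}{n+1}L_0(w)\qquad\text{for all }w.$$
A copy of a clean record is $1$-admissible. A weight that fits the clean data exactly also fits every admissible trigger exactly.

**Lemma 1.** *A record $v$ is $h$-admissible if and only if $v=\sum_ic_i(x_i,y_i)$ for some $c\in\mathbb R^n$ with $\|c\|^2\le h$. In that case, with $r=Xw-y$,*
$$L(w;D_0\cup\{v\})=\frac{r^\top(I+cc^\top)r}{n+1}.$$

*Proof.* If $v$ has this form, then $\ell(w;v)=\langle c,r\rangle^2\le h\|r\|^2$, and the formula follows.

Conversely, put $\tilde X=[X,y]$. Admissibility says $\langle v,u\rangle^2\le h\|\tilde Xu\|^2$ for all $u=(w,-1)$. By scaling and continuity this holds for all $u\in\mathbb R^{d+1}$. Hence $\tilde Xu\mapsto\langle v,u\rangle$ is a well-defined linear functional of norm at most $\sqrt h$ on the range of $\tilde X$. Take $c$ to be its representing vector. ∎

## 4 The SwapGD Attack Model

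Section 4.1 reduces the attack to a linear control problem. Section 4.2 records three cases in which little damage is possible. Section 4.3 relates triggers to reweighting.

### 4.1 Steer the Residual via One Trigger

**Definition 2 (SwapGD attack).** An *attack* is a sequence of $h$-admissible triggers $v_0,\dots,v_{T-1}$. It produces the iterates
$$w_{t+1}=w_t-\gamma\nabla L(w_t;D_0\cup\{v_t\}).$$

Write $r_t=Xw_t-y$. By Lemma 1, an attack is a special case of the recursion
$$w_{t+1}=w_t-\frac{2\gamma}{n+1}X^\top M_tr_t,\qquad M_t=M_t^\top,\quad I\preceq M_t\preceq KI. \tag{1}$$
We call any sequence satisfying (1) a *$K$-run*. A *phase* is a maximal interval of time on which $M_t$ is constant.

Throughout we assume the usual step-size condition for the objectives in (1):
$$0<\gamma\le\frac1\beta,\qquad \beta=\frac{2K\|X\|_{\rm op}^2}{n+1}. \tag{2}$$
Thus every step decreases the objective on which it is computed. Put
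$$G=\frac{2\gamma}{n+1}XX^\top,\qquad \Lambda=\frac{K+1}2\,G .$$
Then $0\preceq G\preceq I/K$ and $0\preceq\Lambda\preceq\frac{K+1}{2K}I\prec I$.

**Lemma 2.** *Every $K$-run satisfies*
$$r_{t+1}=(I-\Lambda)r_t+\Lambda\zeta_t\qquad\text{for some }\zeta_t\text{ with }\|\zeta_t\|\le k\|r_t\|. \tag{3}$$
*Conversely, given $r_t$ and any $\zeta_t$ with $\|\zeta_t\|\le k\|r_t\|$, one admissible trigger produces the step (3).*

*Proof.* See Appendix A.1. ∎

So one re-crafted record is as powerful as an arbitrary perturbation of the whole objective within a factor $K$.

### 4.2 Fixed Triggers, Greedy Triggers and Averaging

**Lemma 3.** *Let $w^*$ be the minimizer of $L_0$ nearest to $w_0$.*

*(a) If the trigger is fixed, then $L_0(w_T)\le KL^*+\|w_0-w^*\|^2/(\gamma T)$.*

*(b) If each $v_t$ maximizes $L(w_t;D_0\cup\{v\})-L_0(w_t)$ among admissible triggers, then the run is clean gradient descent with learning rate $\frac{Kn}{n+1}\gamma$, and the clean risk never increases.*

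*(c) For every $K$-run, the average $\bar w=\frac1T\sum_{t<T}w_t$ satisfies*
$$L_0(\bar w)\le\frac1T\sum_{t<T}L_0(w_t)\le\Gamma\left(L^*+\frac{\|w_0-w^*\|^2}{\gamma T}\right).$$

*Proof.* See Appendix A.2. ∎

The trigger in (b) is the Max RiskWarp trigger of [1], restricted to admissible records. The lemma imposes two requirements on a damaging attack.

1. **Turn the residual.** A trigger aligned with the residual only changes the learning rate.
2. **Concentrate the damage in time.** The average risk is controlled, so the risk can be very large at only a small fraction of the steps.

### 4.3 Steer the Residual via Reweighting

An attacker may be unable to fabricate records but able to give the clean records weights in $[1,K]$. This is a $K$-run with diagonal $M_t$. Let $U$ be the column space of $[X,y]$, and define
$$\chi=\min\Big\{\sum_i|a_ib_i|:\ a,b\in U,\ \|a\|=\|b\|=1\Big\}.$$

**Lemma 4.** *Suppose $h'>0$ and $h'/(2+h')\le\chi k$. Reweighting with learning rate $\gamma$ can reproduce the iterates of every attack with $h'$-admissible triggers and learning rate $\gamma'=\gamma(2+h)/(2+h')$. The pair $(h',\gamma')$ satisfies (2).*

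*If the records are independent samples from a centered nondegenerate Gaussian on $\mathbb R^{d+1}$, then $\chi\to2/\pi$ almost surely as $n\to\infty$.*

*Proof.* See Appendix A.3. ∎

The polynomial lower bound of Section 5.3 therefore also applies to reweighting, with $h'$ in place of $h$.

## 5 Measure the Vulnerability of Gradient Descent in Least Squares

We first limit the dimension and the number of phases, and then limit only the number of steps.

### 5.1 Construct the Worst Triggers in a Given Dimension

**Theorem 1.** *Every $K$-run in dimension $d$ with at most $m$ phases satisfies*
$$L_0(w_T)\le\Gamma^{\min(d,m)}L_0(w_0).$$
*For all $h>0$ and $d,m\ge1$ the constant is optimal. It is approached by SwapGD attacks that start at a minimizer of $L_0$.*

*Proof.* See Appendix B.1. ∎

Each new trigger can multiply the risk by $\Gamma$, until the dimensions are used up. After that, further re-crafting does not increase the worst case. The extremal attack follows two rules.

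1. **Go from flat directions to steep ones.** Errors placed in flat directions have no time to decay during the later, shorter phases.
2. **Couple the whole residual to a new direction.** To fit the trigger, gradient descent creates an error in the new direction proportional to all the error accumulated so far.

In the extremal datasets every clean record has leverage $1$. For $h\le1$, no trigger exceeds the clean maximum in leverage, feature norm or label magnitude.

### 5.2 Bound the Damage at a Given Horizon

For $B\ge3$ define
$$P_B(\lambda)=\frac{1-\omega\lambda}{1+(B-\omega)\lambda},\qquad V_B(r)=r^\top P_B(\Lambda)\,r .$$
This is a discrete-time variant of the Moreau envelope of the clean risk. It discounts the errors that gradient descent would remove within about $B$ steps.

**Lemma 5.** *Let $B\ge3$ and $B'=B+1+\omega-\frac9{4B}$. Every step of the form (3) satisfies*
$$V_B(r_{t+1})\le\Big(1+\frac{1-\omega}{B'}\Big)V_{B'}(r_t).$$

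*Proof.* See Appendix B.2. ∎

With $s$ steps left we use $B\approx(1+\omega)s$. The factor in the lemma is then about $1+\rho/s$, which explains the exponent.

**Theorem 2.** *Every $K$-run, in any dimension, satisfies for all $u\in\mathbb R^d$*
$$L_0(w_T)\le250\,T^\rho\left(L_0(u)+\frac{4\|u-w_0\|^2}{\gamma T}\right).$$

*Proof.* See Appendix B.3. ∎

### 5.3 Construct Triggers That Attain the Exponent

The matching attack needs only a design with eigenvalues at all relevant scales.

**Definition 3 (Dense spectrum).** Let $A\ge1$ and $0<\eta\le1$. The spectrum is *$(A,\eta)$-dense at horizon $T$* if, for every $\lambda\in[1/T,1/A]$, the matrix $\Lambda$ has an eigenvalue in $[\lambda,\lambda+A\lambda^{1+\eta}]$.

For example, suppose the nonzero eigenvalues are $\lambda_j=\lambda_1j^{-\nu}$ for $j\le d$, with $\nu>0$ and $\lambda_d\le1/T$. If $\lambda_{j+1}\le\lambda\le\lambda_j$, then
$$\frac{\lambda_j}\lambda\le1+\frac{C_\nu}{j+1}\le1+C_\nu\Big(\frac\lambda{\lambda_1}\Big)^{1/\nu}.$$
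So the definition holds with $\eta=\min(1,1/\nu)$ and with $A$ depending only on $\nu$ and $\lambda_1$.

**Theorem 3.** *There is $c_0=c_0(h,A,\eta)>0$ with the following property. If the spectrum is $(A,\eta)$-dense at horizon $T$, then for every response vector $y$ and every $w_0$, some SwapGD attack achieves*
$$L_0(w_T)\ \ge\ c_0T^\rho\cdot\frac1n\|(I-\Lambda)^Tr_0\|^2\ \ge\ c_0T^\rho L^*.$$

*Proof.* See Appendix B.4. ∎

The quantity $\frac1n\|(I-\Lambda)^Tr_0\|^2$ is the risk after $T$ steps of clean gradient descent with learning rate $\frac{n(K+1)}{2(n+1)}\gamma$. The attack is explicit: with $s$ steps left, it pushes mainly on the eigenvalues of order $1/s$.

**Corollary 1.** *Suppose the spectrum is $(A,\eta)$-dense at a horizon $T\ge A$. The following hold with constants depending only on $h,A,\eta$.*

*(a) If $w_0$ minimizes $L_0$, the supremum of $L_0(w_T)$ over attacks is $\Theta(T^\rho L^*)$.*

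*(b) If $L^*=0$, the supremum of $L_0(w_T)$ over attacks and over $w_0$ at distance $1$ from the set of minimizers is $\Theta(T^{\rho-1}/\gamma)$.*

*Proof.* See Appendix B.5. ∎

## 6 Conclusion

A uniform bound on a trigger's relative risk distortion protects gradient descent against that trigger, but not against a sequence of such triggers. For the square loss, the worst-case cost is exactly $\Gamma^{\min(d,m)}$ in terms of dimension and phases, and $\Theta(T^\rho)$ in terms of time. The exponent is about $h^2/16$ for small $h$ and tends to $1$ for large $h$. A strict leverage filter therefore makes the growth very slow, and averaging removes it.

These results concern the training risk of deterministic gradient descent and an attacker who knows the horizon. For an attacker restricted to reweighting, Theorems 2 and 3 with Lemma 4 give upper and lower exponents that do not match. We leave the exact exponent for that model open.

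## References

[1] C.-H. Wang and G. Cheng. BadGD: A unified data-centric framework to identify gradient descent vulnerabilities. arXiv:2405.15979, 2024.

[2] J. Steinhardt, P. W. Koh and P. Liang. Certified defenses for data poisoning attacks. NeurIPS, 2017.

[3] Y. Wang and K. Chaudhuri. Data poisoning attacks against online learning. arXiv:1808.08994, 2018.

[4] X. Zhang, X. Zhu and L. Lessard. Online data poisoning attacks. L4DC, 2020.

[5] A. Bose, L. Lessard, M. Fazel and K. Dvijotham. Keeping up with dynamic attackers: Certifying robustness to adaptive online data poisoning. AISTATS, 2025.

[6] N. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.

[7] A. Attia, M. Schliserman, U. Sherman and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv preprint, 2025.

[8] G. Garrigos, D. Cortild, L. Ketels and J. Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122, 2025.

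[9] M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

[10] I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.

[11] L. V. Kantorovich. Functional analysis and applied mathematics. Uspekhi Mat. Nauk 3, 1948.

[12] S. Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. arXiv:1601.08012, 2016.

[13] P. Auscher and A. Axelsson. Remarks on maximal regularity. arXiv:0912.4482, 2009.

[14] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 2016.

[15] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29, 2019.

[16] M. Langberg and L. Schulman. Universal ε-approximators for integrals. SODA, 2010.

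## Appendix A. Proof Details for Section 4

Throughout the appendices, $\lambda_1,\dots,\lambda_n\in[0,1)$ are the eigenvalues of $\Lambda$. We write $r_{t,j}$ and $\zeta_{t,j}$ for coordinates in an orthonormal eigenbasis. The component of $r_t$ in $\ker\Lambda=\ker X^\top$ is constant in $t$ and has squared norm $nL^*$. By convexity of the square, (3) gives
$$r_{t+1,j}^2\le(1-\lambda_j)r_{t,j}^2+\lambda_j\zeta_{t,j}^2. \tag{4}$$

### A.1 Proof of Lemma 2

By (1), $r_{t+1}=r_t-GM_tr_t$. This is (3) with $\zeta_t=(I-\frac2{K+1}M_t)r_t$. The matrix in parentheses is symmetric with spectrum in $[-k,k]$, so $\|\zeta_t\|\le k\|r_t\|$.

Conversely, let $\|\zeta\|\le k\|r\|$ and put $q=\frac{K+1}2(r-\zeta)-r$. Then
$$\Big\|q-\frac h2r\Big\|=\frac{K+1}2\|\zeta\|\le\frac h2\|r\|,\qquad\text{that is,}\qquad\|q\|^2\le h\langle q,r\rangle .$$
If $q=0$, take $c=0$. Otherwise take $c=q/\sqrt{\langle q,r\rangle}$, as in the symmetric rank-one secant formula. In both cases $\|c\|^2\le h$ and $(I+cc^\top)r=r+q=\frac{K+1}2(r-\zeta)$. Lemma 1 supplies the trigger. ∎

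### A.2 Proof of Lemma 3

**(a)** The poisoned risk $L_1$ is convex and $\beta$-smooth. The standard bound for gradient descent with $\gamma\le1/\beta$ gives $L_1(w_T)\le L_1(u)+\|w_0-u\|^2/(2\gamma T)$ for every $u$. Take $u=w^*$, and use $L_0\le\frac{n+1}nL_1\le KL_0$ and $\frac{n+1}n\le2$.

**(b)** The trigger maximizes $\langle c,r_t\rangle^2$ over $\|c\|^2\le h$. If $r_t\ne0$, then $c=\pm\sqrt h\,r_t/\|r_t\|$. In all cases $M_tr_t=Kr_t$, which gives the stated learning rate. Also $r_{t+1}=(I-KG)r_t$, so $\|r_{t+1}\|\le\|r_t\|$.

**(c)** Let $\Phi_t=\sum_{\lambda_j>0}r_{t,j}^2/\lambda_j$. By (4),
$$\Phi_{t+1}-\Phi_t\le\|\zeta_t\|^2-(\|r_t\|^2-nL^*)\le nL^*-\omega^2\|r_t\|^2 .$$
Moreover,
$$\Phi_0=\frac{n+1}{(K+1)\gamma}\|w_0-w^*\|^2\le\frac n\gamma\|w_0-w^*\|^2.$$
Sum over $t<T$, use $\Phi_T\ge0$, and divide by $nT\omega^2$. The bound for $\bar w$ follows by convexity. ∎

### A.3 Proof of Lemma 4

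The two runs have the same matrix $\Lambda$. Each has the update
$$w_{t+1}=w_t-\frac{(K+1)\gamma}{n+1}X^\top(r_t-\zeta_t),$$
so only the orthogonal projection $\Pi_U\zeta_t$ matters.

Reweighting can produce $\zeta_t=kSr_t$ for any diagonal $S$ with entries in $[-1,1]$. The set of vectors $k\Pi_USr_t$ is compact and convex. Since $r_t\in U$, its support function at a unit vector $b\in U$ is
$$k\sum_i|b_i(r_t)_i|\ge k\chi\|r_t\|,$$
where the coordinates are the standard ones. The set therefore contains the ball in $U$ of radius $k\chi\|r_t\|$. By Lemma 2, this ball contains every $\Pi_U\zeta_t$ available to an $h'$-admissible trigger.

Since $\chi\le1$, we have $h'\le h$. Hence $(1+h')\gamma'\le(1+h)\gamma$, which gives (2).

For Gaussian records, write $a$ and $b$ as normalized images under $[X,y]$ of two unit vectors in $\mathbb R^{d+1}$. By the uniform law of large numbers, $\sum_i|a_ib_i|$ converges almost surely, uniformly in these two vectors, to
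$$\mathbb E|\xi_1\xi_2|=\frac2\pi\Big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\Big).$$
Here $\xi_1,\xi_2$ are standard normals whose correlation $\varrho$ is that of the two linear forms. The minimum is $2/\pi$, attained at $\varrho=0$. ∎

## Appendix B. Proof Details for Section 5

### B.1 Proof of Theorem 1

**The bound $\Gamma^m$.** Consider a phase of length $l$ with matrix $M$, which takes $r$ to $r'=(I-GM)^lr$. Then $M^{1/2}r'=SM^{1/2}r$, where $S=(I-M^{1/2}GM^{1/2})^l$ satisfies $0\preceq S\preceq I$. Hence
$$\langle Mr',r-r'\rangle=\langle M^{1/2}r,(S-S^2)M^{1/2}r\rangle\ge0 .$$
Put $a=\frac2{K+1}Mr'$. Since $\|a-r'\|\le k\|r'\|$, we obtain Kantorovich's inequality in the form
$$2\langle a,r'\rangle\ge\|a\|^2+\omega^2\|r'\|^2\ge2\omega\|a\|\|r'\|.$$
Therefore $\omega\|a\|\|r'\|\le\langle a,r'\rangle\le\langle a,r\rangle\le\|a\|\|r\|$. As $a=0$ only if $r'=0$, this gives $\|r'\|^2\le\Gamma\|r\|^2$. Multiply over the phases.

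**The bound $\Gamma^d$.** Define the power series
$$E_j(z)=\frac{\lambda_jz}{1-(1-\lambda_j)z},\qquad N(z)=\prod_{j=1}^n\frac1{1-k^2E_j(z)}=\sum_{s\ge0}N_sz^s .$$
If $\lambda_j=0$, then $E_j=0$. Otherwise $E_j$ has nonnegative coefficients summing to $1$. At most $d$ eigenvalues are nonzero. So $N_0=1$, all $N_s\ge0$, and
$$\sum_sN_s\le(1-k^2)^{-d}=\Gamma^d.$$

Let $\theta_j(s)=\sum_{i=0}^sN_i(1-\lambda_j)^{s-i}$. Then
$$\theta_j(0)=1,\qquad 0\le\theta_j(s)\le\Gamma^d,\qquad\theta_j(s+1)=(1-\lambda_j)\theta_j(s)+N_{s+1}.$$
The series $(1-k^2E_j)N$ is the product of the other factors of $N$, so its coefficients are nonnegative. Its coefficient of $z^{s+1}$ gives
$$k^2\lambda_j\theta_j(s)\le N_{s+1}\qquad\text{for every }j.$$
Combining this with (4) and $\|\zeta_t\|^2\le k^2\|r_t\|^2$,
$$\sum_j\theta_j(s)r_{t+1,j}^2\le\sum_j(1-\lambda_j)\theta_j(s)r_{t,j}^2+\frac{N_{s+1}}{k^2}\|\zeta_t\|^2\le\sum_j\theta_j(s+1)r_{t,j}^2 .$$
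Apply this with $s=T-1-t$ for $t=T-1,\dots,0$. It yields
$$\|r_T\|^2\le\sum_j\theta_j(T)r_{0,j}^2\le\Gamma^d\|r_0\|^2 .$$

**Sharpness.** Let $J=\min(d,m)$, let $0<\varepsilon\le1/K$, and put $g_j=\varepsilon^{J+1-j}$ for $1\le j\le J$. Take $n=J+1$ records, indexed from $0$. Record $0$ has feature vector $0$ and label $-1$. Record $j\ge1$ has label $0$, and its feature vector is $\sqrt{g_j}$ times the $j$th standard basis vector of $\mathbb R^d$.

Take $\gamma=(n+1)/2$. Then $G=\operatorname{diag}(0,g_1,\dots,g_J)$ and (2) holds. Let $e_0,\dots,e_J$ be the standard basis of $\mathbb R^n$. The weight $w_0=0$ minimizes $L_0$, and $r_0=e_0$.

Define target residuals and trigger coefficients by $\bar r_0=e_0$ and
$$\bar r_j=\bar r_{j-1}+\frac{K-1}{2\sqrt K}\|\bar r_{j-1}\|e_j,\qquad c^{(j)}=\sqrt{kK}\,\frac{\bar r_{j-1}}{\|\bar r_{j-1}\|}-\sqrt k\,e_j .$$
Since $\bar r_{j-1}\perp e_j$, we have $\|\bar r_j\|^2=\Gamma^j$ and $\|c^{(j)}\|^2=k(K+1)=h$. The matrix $M^{(j)}=I+c^{(j)}c^{(j)\top}$ satisfies
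$$e_j^\top M^{(j)}e_j=1+k,\qquad e_j^\top M^{(j)}\bar r_{j-1}=-k\sqrt K\,\|\bar r_{j-1}\| .$$

Use the trigger with coefficients $c^{(j)}$ for $\lceil\tau/g_j\rceil$ steps, in the order $j=1,\dots,J$. The space $\mathcal V_j=\operatorname{span}(e_0,\dots,e_j)$ is invariant under $G$ and $M^{(j)}$, so the residual lies in $\mathcal V_j$ throughout phase $j$.

On $\mathcal V_j$ we have $G/g_j\to e_je_j^\top$ as $\varepsilon\to0$. The linear map of phase $j$ therefore converges on $\mathcal V_j$ to $\exp(-\tau H_j)$, where $H_j=e_je_j^\top M^{(j)}$. Because $H_j^2=(1+k)H_j$, this in turn converges to $I-H_j/(1+k)$ as $\tau\to\infty$. That map sends $\bar r_{j-1}$ to $\bar r_j$, since
$$\frac{k\sqrt K}{1+k}=\frac{K-1}{2\sqrt K}.$$
Letting $\varepsilon\to0$ and then $\tau\to\infty$, we get $r_T\to\bar r_J$ and $L_0(w_T)/L_0(w_0)\to\Gamma^J$. ∎

### B.2 Proof of Lemma 5

For $\lambda\in[0,1)$ put
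$$Q(\lambda)=\frac{1-\lambda}{1+(B'-\omega)\lambda},\qquad a=\frac1{(1+\omega)B'} .$$
For real $r$ and $\zeta$, the Cauchy–Schwarz inequality gives
$$((1-\lambda)r+\lambda\zeta)^2\le H(\lambda)\big(Q(\lambda)r^2+a\zeta^2\big),$$
where
$$H(\lambda)=\frac{(1-\lambda)^2}{Q(\lambda)}+\frac{\lambda^2}a=1+\Big(B-\frac9{4B}\Big)\lambda+\omega(B'+1)\lambda^2 .$$
On the other hand,
$$\frac1{P_B(\lambda)}=1+\frac{B\lambda}{1-\omega\lambda}\ge1+B\lambda+B\omega\lambda^2+B\omega^2\lambda^3 .$$
Since $B'+1\le B+3$,
$$\frac1{P_B(\lambda)}-H(\lambda)\ge\lambda\Big(\frac9{4B}-3\omega\lambda+B\omega^2\lambda^2\Big)=\frac\lambda B\Big(\frac32-B\omega\lambda\Big)^2\ge0 .$$
Thus $P_B(\lambda_j)r_{t+1,j}^2\le Q(\lambda_j)r_{t,j}^2+a\zeta_{t,j}^2$. Summing over $j$ and using $\|\zeta_t\|^2\le k^2\|r_t\|^2$,
$$V_B(r_{t+1})\le\sum_j\big(Q(\lambda_j)+ak^2\big)r_{t,j}^2 .$$
Finally $ak^2=(1-\omega)/B'$, and putting the terms over a common denominator gives
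$$Q(\lambda)+\frac{1-\omega}{B'}=\Big(1+\frac{1-\omega}{B'}\Big)P_{B'}(\lambda).\qquad∎$$

### B.3 Proof of Theorem 2

Let $B_0=3$ and $B_s=B_{s-1}+1+\omega-\frac9{4B_{s-1}}$. Every increment lies in $[\frac14,2]$, so $3+s/4\le B_s\le3+2s$. Also
$$\frac{1+\omega}{B_s}=\frac{B_s-B_{s-1}}{B_s}+\frac9{4B_{s-1}B_s}\le\log\frac{B_s}{B_{s-1}}+9\Big(\frac1{B_{s-1}}-\frac1{B_s}\Big).$$
Sum this over $1\le s\le T-1$. Since $B_{T-1}\le3T$ and $1-\omega=\rho(1+\omega)$,
$$\prod_{s=1}^{T-1}\Big(1+\frac{1-\omega}{B_s}\Big)\le e^{\rho(\log T+3)}\le e^3T^\rho. \tag{5}$$

For the last step, (4) gives $\|r_T\|^2\le\sum_j(1-\lambda_j+k^2)r_{T-1,j}^2$. Since $k^2\le2(1-\omega)$, we have
$$1-\lambda+k^2\le3(1-\omega\lambda)\le12P_3(\lambda)\qquad(0\le\lambda\le1).$$
So $\|r_T\|^2\le12V_{B_0}(r_{T-1})$.

Apply Lemma 5 to the other $T-1$ steps. Using (5) and $B_{T-1}-\omega\ge T/4$,
$$\|r_T\|^2\le12e^3T^\rho\,r_0^\top\Big(I+\frac T4\Lambda\Big)^{-1}r_0 .$$
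Here $\frac T4\Lambda=\tau XX^\top$ with $\tau=\frac{T(K+1)\gamma}{4(n+1)}\ge\frac{\gamma T}{4n}$. The ridge regression identity gives
$$r_0^\top(I+\tau XX^\top)^{-1}r_0=\min_u\Big\{\|Xu-y\|^2+\frac{\|u-w_0\|^2}\tau\Big\}.$$
Divide by $n$ and note that $12e^3<250$. ∎

### B.4 Proof of Theorem 3

The second inequality of the theorem holds because $I-\Lambda$ fixes $\ker\Lambda$. For the first, Lemma 2 shows that it suffices to construct a suitable solution of (3). All constants below depend only on $h,A,\eta$.

**Step 1: a scalar profile.** Let $p=1+\omega$. For $x\ge0$ define
$$R(x)=(1+px)e^{-\omega x},\qquad Z(x)=R(x)-R'(x)=p^2xe^{-\omega x},$$
$$f(x)=k^2R(x)^2-Z(x)^2,\qquad F(x)=p^2x^\rho(1+px)e^{-2\omega x}.$$
We have $k^2=\rho p^2$, $\ \rho p=1-\omega$, $\ (1+\rho)p=2$ and $(1-\rho)p=2\omega$. These identities give
$$f(x)=p^2\big(\rho+2(1-\omega)x-2\omega px^2\big)e^{-2\omega x},\qquad F'(x)=x^{\rho-1}f(x). \tag{6}$$

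For an integer $s\ge1$ and $\lambda\in(0,1)$, let
$$Z_s(\lambda)=\frac{R((s-1)\lambda)-(1-\lambda)R(s\lambda)}\lambda .$$
Since $Z\ge0$, the function $e^{-x}R(x)$ is nonincreasing. Hence $R((s-1)\lambda)\ge e^{-\lambda}R(s\lambda)\ge(1-\lambda)R(s\lambda)$, and $Z_s(\lambda)\ge0$.

**Step 2: rounding to the spectrum.** For $\lambda\in[1/T,1/A]$, let $\hat\lambda$ be the smallest eigenvalue of $\Lambda$ that is at least $\lambda$. We claim that, for all $s\ge1$,
$$\big|k^2R(s\hat\lambda)^2-Z_s(\hat\lambda)^2-f(s\lambda)\big|\le C_1\lambda^\eta e^{-\omega s\lambda}. \tag{7}$$

Put $x=s\lambda$. By the mean value theorem, $Z_s(\hat\lambda)=R(s\hat\lambda)-R'(\xi)$ for some $\xi\in[(s-1)\hat\lambda,s\hat\lambda]$. Both $s\hat\lambda$ and $\xi$ are at least $\max(0,x-1)$. By density, both are within $A\lambda^\eta(1+x)$ of $x$.

The functions $|R|,|R'|,|R''|$ are at most $Ce^{-3\omega x'/4}$ at every $x'\ge0$. Therefore
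$$|R(s\hat\lambda)-R(x)|+|Z_s(\hat\lambda)-Z(x)|\le C\lambda^\eta(1+x)e^{-3\omega x/4},$$
and each of the four function values on the left is at most $Ce^{-3\omega x/4}$. Taking differences of squares proves (7).

Fix $b\in(0,1/A]$ so small that $\eta/(4b^\eta)\ge C_1$. If $T\le1/b$, the choice $\zeta_t=0$ proves the theorem with $c_0=b^\rho$. Assume from now on that $T>1/b$.

**Step 3: an almost feasible trajectory.** Let
$$W(\lambda)=\lambda^{\rho-1}\big(1-(\lambda/b)^\eta\big),\qquad 0<\lambda\le b.$$
Choose the signs of the eigenvectors so that all $r_{0,j}\ge0$. For each distinct eigenvalue $\mu$, choose one basis eigenvector and give it the coefficient
$$\Big(\int_{\{\lambda\in[1/T,b]:\,\hat\lambda=\mu\}}W(\lambda)\,d\lambda\Big)^{1/2}.$$
Call the resulting vector $\psi$. It has nonnegative coordinates and no component in $\ker\Lambda$. For every function $\phi$,
$$\langle\psi,\phi(\Lambda)\psi\rangle=\int_{1/T}^b\phi(\hat\lambda)W(\lambda)\,d\lambda .$$

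Define $a_s=R(s\Lambda)\psi$ for $s\ge0$ and $z_s=Z_s(\Lambda)\psi$ for $s\ge1$. The index $s$ counts the steps that remain. By the definition of $Z_s$,
$$a_{s-1}=(I-\Lambda)a_s+\Lambda z_s .$$
By (7) and $0\le W(\lambda)\le\lambda^{\rho-1}$,
$$k^2\|a_s\|^2-\|z_s\|^2\ge\int_0^bf(s\lambda)W(\lambda)\,d\lambda-\frac{\sup|f|}\rho T^{-\rho}-C_1I_s,$$
where $I_s=\int_0^b\lambda^{\rho+\eta-1}e^{-\omega s\lambda}\,d\lambda$.

By (6), $\lambda^{\rho-1}f(s\lambda)$ is the derivative in $\lambda$ of $s^{-\rho}F(s\lambda)$. We integrate by parts, and both boundary terms vanish:
$$\int_0^bf(s\lambda)W(\lambda)\,d\lambda=\frac\eta{b^\eta}\int_0^bs^{-\rho}F(s\lambda)\lambda^{\eta-1}d\lambda\ge\frac\eta{b^\eta}\int_0^{b/2}\lambda^{\rho+\eta-1}e^{-2\omega s\lambda}d\lambda\ge\frac{\eta I_s}{4b^\eta}.$$
The last step rescales $\lambda$ by $2$ and uses $\rho+\eta\le2$. By the choice of $b$, this absorbs $C_1I_s$. Hence
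$$\|z_s\|^2\le k^2\|a_s\|^2+CT^{-\rho}\qquad(1\le s\le T). \tag{8}$$

**Step 4: starting from zero.** For $0\le t\le T$ put $\tilde a_t=a_{T-t}-(I-\Lambda)^ta_T$. Then
$$\tilde a_0=0,\qquad\tilde a_{t+1}=(I-\Lambda)\tilde a_t+\Lambda z_{T-t}.$$
Each $z_s$ has nonnegative coordinates, so each $\tilde a_t$ does too.

Since $R$ is bounded and $R(T\hat\lambda)\le Ce^{-3\omega T\lambda/4}$,
$$\langle a_{T-t},(I-\Lambda)^ta_T\rangle\le C\int_0^\infty e^{-3\omega T\lambda/4}\lambda^{\rho-1}d\lambda\le C'T^{-\rho}.$$
Thus $\|\tilde a_t\|^2\ge\|a_{T-t}\|^2-2C'T^{-\rho}$. Also $\|a_0\|^2\ge c_1-T^{-\rho}/\rho$, where $c_1=\int_0^bW>0$. Together with (8), these bounds give a constant $C_2>0$ such that
$$\|z_{T-t}\|^2\le k^2\big(\|\tilde a_t\|^2+C_2T^{-\rho}\big)\quad(0\le t<T),\qquad\|\tilde a_T\|^2+C_2T^{-\rho}\ge c_1. \tag{9}$$

**Step 5: the attack.** Let $o_t=(I-\Lambda)^tr_0$ and $\alpha=\|o_T\|\sqrt{T^\rho/C_2}$. Set
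$$r_t=o_t+\alpha\tilde a_t,\qquad\zeta_t=\alpha z_{T-t}.$$
This sequence starts at the given $r_0$ and satisfies the recursion in (3).

The vectors $o_t$ and $\tilde a_t$ have nonnegative coordinates, and $\|o_t\|\ge\|o_T\|$. Hence
$$\|r_t\|^2\ge\|o_T\|^2+\alpha^2\|\tilde a_t\|^2=\alpha^2\big(C_2T^{-\rho}+\|\tilde a_t\|^2\big).$$
By (9), $\|\zeta_t\|\le k\|r_t\|$ for every $t<T$, so Lemma 2 realizes each step with one admissible trigger. By (9) again,
$$\|r_T\|^2\ge c_1\alpha^2=\frac{c_1}{C_2}T^\rho\|o_T\|^2 .$$
The theorem follows with $c_0=\min(b^\rho,c_1/C_2)$. ∎

### B.5 Proof of Corollary 1

Both upper bounds follow from Theorem 2, with $u$ the minimizer nearest to $w_0$. The lower bound in (a) is Theorem 3.

For (b), density at the point $1/T$ gives an eigenvalue $\lambda\in[1/T,(1+A)/T]$ of $\Lambda$. Let $w^*$ be a minimizer, and let $w_0-w^*$ be a corresponding unit right singular vector of $X$. Then $w_0$ is at distance $1$ from the set of minimizers, and
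$$\frac1n\|(I-\Lambda)^Tr_0\|^2=\frac{(n+1)\,\lambda(1-\lambda)^{2T}}{n(K+1)\gamma}\ge\frac{(1-\lambda)^{2T}}{(K+1)\gamma T}.$$
Since $1-\lambda\ge h/(2K)$,
$$(1-\lambda)^{2T}\ge\exp\Big(-\frac{2\lambda T}{1-\lambda}\Big)\ge\exp\Big(-\frac{4K(1+A)}h\Big).$$
Theorem 3 now gives the lower bound. ∎
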